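\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\matr}[1]{\mathbf{#1}}
\newcommand{\perm}{\operatorname{perm}}
\newcommand{\pB}{\perm_{\mathrm{B}}}
\newcommand{\pBM}{\perm_{\mathrm{B},M}}
\newcommand{\vomega}{\boldsymbol{\omega}}
\newcommand{\defeq}{\triangleq}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{conjecture}[lemma]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\title{A Short Proof of Smarandache's Theorem on Bethe Permanent Pseudocodewords}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smarandache showed that, for two families of binary $m\times(m+1)$ parity-check matrices, the degree-$M$ Bethe permanent vector is a pseudocodeword for every $M$, and hence so is the Bethe permanent vector. In these families $m\geq 2$, the top left entry is $1$, and either all zeros lie in the first column, or the first column has weight one and all other zeros lie in the first row. We give a short, self-contained proof that covers both families at once. It rests on the signs of the coefficients of one polynomial. We also exhibit an $8\times 9$ matrix whose Bethe permanent vector is not a pseudocodeword, so the statement for arbitrary matrices, conjectured by Vontobel, is false.
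\end{abstract}

\begin{IEEEkeywords}
Bethe permanent, fundamental cone, graph covers, pseudocodewords.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{I}{n}~\cite{SV}, Smarandache and Vontobel observed that the permanents of the $m\times m$ submatrices of an $m\times(m+1)$ parity-check matrix form a pseudocodeword, i.e., a vector in the fundamental cone of the matrix. Vontobel~\cite[Sec.~IX]{Von} conjectured that this remains true when the permanent is replaced by the Bethe permanent, an approximation that can be computed efficiently. The Bethe permanent is the upper limit of the degree-$M$ Bethe permanents, which are defined by averaging over graph covers of degree $M$.

The main theorem of Smarandache~\cite[Theorem~19]{Sma} establishes the conjecture, together with its analogue for every degree $M$, for the matrix whose first column is $[1~0~\cdots~0]^{\mathsf T}$ and whose other entries all equal $1$. The same paper allows further ones in the first column~\cite[Sec.~III-C]{Sma} or, alternatively, zeros in the first row~\cite[Sec.~III-D]{Sma}. The core of the theorem is the inequality
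\begin{equation}\label{eq:core}
q_{m,M}\leq m^M q_{m-1,M}\qquad (m\geq 2,\ M\geq 1),
\end{equation}
where $q_{m,M}$ is the average permanent of a degree-$M$ lifting of the all-one $m\times m$ matrix. The proof in~\cite{Sma} expands the permanent along the first $M$ rows and bounds the average of each of the $m^M$ terms by $q_{m-1,M}$. This last bound, \cite[Lemma~21]{Sma}, is the difficult step.\footnote{That lemma is printed as an inequality between sums with different numbers of terms. We read it as an inequality between the corresponding averages. It is not assumed in this paper.} Its proof rebuilds the lifted matrices in two stages, first moving ones between rows to equalize the row weights and then rearranging columns into permutation blocks. The effect of each modification on a sum of permanents has to be tracked.

In this paper we keep Smarandache's expansion and replace the difficult step. Up to factorials, the averages to be bounded are the coefficients of a power $g^{m-1}$ of one explicit polynomial. Comparing two neighboring averages amounts to differentiating this power once, and the required sign follows from two one-line inequalities. No lifted matrix is modified, zeros in the first row need no second argument, and no result from the literature is used. Separately, we show that some restriction on the matrix is necessary, by giving an $8\times 9$ counterexample to the general conjecture.

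Several ingredients of the proof are familiar. The count in Lemma~\ref{lem:count} is known for complete liftings; see Chan, Fernandes, Kashyap and Krishnapur~\cite[Proposition~2]{CFKK} and the general formula of Vontobel~\cite{VonCovers}. We apply it to liftings with deleted columns. Step~2 of Lemma~\ref{lem:shift} is a form of the classical fact that products of non-negative symmetric unimodal polynomials are unimodal~\cite{And,Sta}, and the unit transfers in Corollary~\ref{cor:row} are standard in majorization theory~\cite{MO}. Other work compares the permanent with the Bethe permanent~\cite{Gur,AR,DJ} or with the degree-$M$ Bethe permanent~\cite{HKV}. Combining the upper and lower bounds of~\cite{HKV} gives~\eqref{eq:core} only with an extra factor $2^{(m-1)(M-1)/2}$. We know of no proof of~\eqref{eq:core} other than the one in~\cite{Sma}, and of no earlier counterexample to the conjecture.

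Section~\ref{sec:example} illustrates the idea in a small case, and Section~\ref{sec:def} collects the definitions. The theorem is stated in Section~\ref{sec:statement} and proved in Section~\ref{sec:proof}. Section~\ref{sec:counter} contains the counterexample, and Section~\ref{sec:conclusion} closes the paper.

\subsection{Motivational Example}\label{sec:example}

\begin{example}\label{ex:motivation}
Let $m=3$ and $M=2$, so that a lifting of the all-one matrix is a $3\times 3$ array of $2\times 2$ permutation matrices. In a nonzero term of the permanent, each of the first two rows selects one of the three block columns. In three of the nine selections the two rows agree. The block columns then have $2,2,0$ columns left, in some order, and the remaining $4\times 4$ matrix has average permanent $q_{2,2}=3$. In the other six selections they have $2,1,1$ columns left, and the average permanent is $2$. (Both values are computed in Example~\ref{ex:values}.) Hence
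\[
q_{3,2}=3\cdot 3+6\cdot 2=21\leq 27=3^2q_{2,2}.
\]
The less even distribution of columns gives the larger average. We will see that, for all $m$ and $M$, making the distribution less even never lowers the average.
\end{example}

\section{Definitions and Vontobel's Conjecture}\label{sec:def}

Our notation follows~\cite{Sma}. We write $[n]\defeq\{1,\ldots,n\}$. Throughout, $\matr{H}=(h_{ij})$ is a binary $m\times(m+1)$ matrix, $\beta\defeq[m+1]$, and $\matr{H}_{\beta\setminus j}$ is $\matr{H}$ without its $j$th column. The permanent of an $n\times n$ matrix $\theta$ is $\perm(\theta)\defeq\sum_\sigma\prod_i\theta_{i\sigma(i)}$, where $\sigma$ runs over the permutations of $[n]$ and the sum is evaluated over the integers.

\begin{definition}
The \emph{fundamental cone} $\mathcal{K}(\matr{H})$ consists of the non-negative vectors $\vomega\in\mathbb{R}^{m+1}$ such that
\begin{equation}\label{eq:cone}
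\omega_j\leq\sum_{l\neq j}h_{il}\,\omega_l\qquad\text{whenever } h_{ij}=1.
\end{equation}
Its elements are the \emph{pseudocodewords} of $\matr{H}$.
\end{definition}

\begin{definition}\label{def:bethe}
Let $\theta$ be a binary $n\times n$ matrix and let $M\geq 1$. Let $\matr{P}=(P_{ij})$ be an $n\times n$ array of independent, uniformly random $M\times M$ permutation matrices. The \emph{lifting} $\theta^{\uparrow\matr{P}}$ is the block matrix $(\theta_{ij}P_{ij})$. The \emph{degree-$M$ Bethe permanent} and the \emph{Bethe permanent} of $\theta$ are
\begin{align*}
\pBM(\theta)&\defeq\big\langle\perm(\theta^{\uparrow\matr{P}})\big\rangle^{1/M},\\
\pB(\theta)&\defeq\limsup_{M\to\infty}\,\pBM(\theta),
\end{align*}
where $\langle\cdot\rangle$ denotes the average over $\matr{P}$. Both are at most $n^n$. The \emph{degree-$M$ Bethe permanent vector} and the \emph{Bethe permanent vector} of $\matr{H}$ are
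\begin{align*}
\vomega_{\mathrm{B},M}&\defeq\big(\pBM(\matr{H}_{\beta\setminus j})\big)_{j\in\beta},\\
\vomega_{\mathrm{B}}&\defeq\big(\pB(\matr{H}_{\beta\setminus j})\big)_{j\in\beta}.
\end{align*}
For the all-one matrix we put $q_{n,M}\defeq\pBM(\matr{1}_{n\times n})^M$.
\end{definition}

\begin{remark}\label{rem:delete}
If an entry of $\theta$ is the only $1$ in its row, or the only $1$ in its column, then every nonzero term of $\perm(\theta^{\uparrow\matr{P}})$ uses all $M$ ones of the corresponding block. Deleting the row and the column of that entry therefore does not change $\pBM(\theta)$.
\end{remark}

For $m\times(m+1)$ matrices, the conjecture of~\cite{Von}, restated in~\cite[Conjecture~11]{Sma}, reads as follows.

\begin{conjecture}[Vontobel]\label{conj}
Every binary $m\times(m+1)$ matrix $\matr{H}$ satisfies $\vomega_{\mathrm{B}}\in\mathcal{K}(\matr{H})$.
\end{conjecture}

\section{The Proof for the Special Cases and a Counterexample to the Conjecture}

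\subsection{Case of $\matr{H}$ of the Form \eqref{eq:formA} or \eqref{eq:formB}}\label{sec:statement}

Let $m\geq 2$, and consider the $m\times(m+1)$ matrices
\begin{equation}\label{eq:formA}
\matr{H}=\begin{pmatrix}1&1&\cdots&1\\ {*}&1&\cdots&1\\ \vdots&\vdots&&\vdots\\ {*}&1&\cdots&1\end{pmatrix}
\end{equation}
and
\begin{equation}\label{eq:formB}
\matr{H}=\begin{pmatrix}1&*&\cdots&*\\ 0&1&\cdots&1\\ \vdots&\vdots&&\vdots\\ 0&1&\cdots&1\end{pmatrix},
\end{equation}
where the entries marked $*$ are arbitrary elements of $\{0,1\}$.

\begin{theorem}[Smarandache]\label{thm:main}
Let $m\geq 2$, and let $\matr{H}$ have the form~\eqref{eq:formA} or~\eqref{eq:formB}. Then $\vomega_{\mathrm{B},M}\in\mathcal{K}(\matr{H})$ for every $M\geq 1$, and $\vomega_{\mathrm{B}}\in\mathcal{K}(\matr{H})$.
\end{theorem}

The matrix common to both forms is the one in~\cite[Theorem~19]{Sma}. The form~\eqref{eq:formB} with a single zero in the first row is the one in~\cite[Theorem~23]{Sma}.

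\subsection{Proof of the Theorem}\label{sec:proof}

Fix $m\geq 2$ and $M\geq 1$. Let $\matr{Q}$ be an $(m-1)\times m$ array of independent, uniformly random $M\times M$ permutation matrices. A \emph{profile} is a vector $c\in\{0,\ldots,M\}^m$ with sum $(m-1)M$. Keep $c_j$ fixed columns of the $j$th block column of $\matr{Q}$, for each $j$, and let $F(c)$ be the average permanent of the resulting square matrix. By symmetry, $F(c)$ depends neither on which columns are kept nor on the order of the $c_j$. Moreover,
\[
F(M,\ldots,M,0)=q_{m-1,M}.
\]
We will show that this is the largest value of $F$. Put
\[
w_k\defeq\frac{(M-k)!}{M!\,k!},\qquad
g\defeq M!\sum_{k_1+\cdots+k_m=M}\ \prod_{j=1}^m w_{k_j}z_j^{k_j},
\]
where $k$ and the $k_j$ range over $\{0,\ldots,M\}$. We abbreviate $z^c\defeq\prod_j z_j^{c_j}$, $c!\defeq\prod_j c_j!$ and $\partial^c\defeq\prod_j(\partial/\partial z_j)^{c_j}$, and we write $e_j$ for the $j$th unit vector.

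\begin{lemma}\label{lem:count}
Every profile $c$ satisfies $F(c)=\partial^c(g^{m-1})$.
\end{lemma}

\begin{IEEEproof}
Distribute the kept columns among the $m-1$ block rows, $M$ columns to each. By Laplace expansion, the permanent is the sum, over all such distributions, of a product of $m-1$ independent $M\times M$ permanents.

Suppose that block row $i$ receives $k_{ij}$ columns from block column $j$. A random permutation matrix has ones in $k$ given positions, no two in the same row or column, with probability $(M-k)!/M!$. So the $i$th factor, which has $M!$ terms, has average $M!\prod_j\big((M-k_{ij})!/M!\big)$. The number of distributions with given $(k_{ij})$ is $c!/\prod_{i,j}k_{ij}!$. Hence
\[
F(c)=c!\sum_{(k_{ij})}\ \prod_{i=1}^{m-1}\Big(M!\prod_{j=1}^m w_{k_{ij}}\Big),
\]
where $(k_{ij})$ runs over the non-negative integer matrices with row sums $M$ and column sums $c_1,\ldots,c_m$. This sum is the coefficient of $z^c$ in $g^{m-1}$, which is homogeneous of the same degree as $z^c$.
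\end{IEEEproof}

\begin{lemma}\label{lem:shift}
If $c$ is a profile with $M>c_1\geq c_2>0$, then $F(c)\leq F(c+e_1-e_2)$.
\end{lemma}

\begin{IEEEproof}
Write $x=z_1$, $y=z_2$ and $D=\partial/\partial x-\partial/\partial y$, and let $u$ stand for a monomial in $z_3,\ldots,z_m$. By Lemma~\ref{lem:count} and the chain rule,
\[
F(c+e_1-e_2)-F(c)=(m-1)\,\partial^{c-e_2}\big(g^{m-2}Dg\big).
\]
This is a positive multiple of the coefficient of $z^{c-e_2}$ in $g^{m-2}Dg$.

Call a polynomial \emph{tilted} if it is antisymmetric in $x,y$ and the coefficient of $x^ay^bu$ is non-negative whenever $a\geq b$. It suffices to show that $g^{m-2}Dg$ is tilted, and this follows from the two steps below. In both steps antisymmetry is automatic, because $g$ is symmetric. We use that a monomial $x^ay^bu$ of degree $M$ has coefficient $\lambda_uw_aw_b$ in $g$, where $\lambda_u>0$ depends only on $u$, and that $w_k/w_{k+1}=(k+1)(M-k)$.

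\emph{Step 1: $Dg$ is tilted.} A monomial $x^ay^bu$ of degree $M-1$ with $a\geq b$ has coefficient
\begin{multline*}
\lambda_u\big((a+1)w_{a+1}w_b-(b+1)w_aw_{b+1}\big)\\
=\lambda_uw_aw_b\Big(\frac{1}{M-a}-\frac{1}{M-b}\Big)\geq 0.
\end{multline*}

\emph{Step 2: if $f$ is tilted, then so is $fg$.} A tilted polynomial is a non-negative combination of polynomials $(x^s-y^s)(xy)^ru$, and multiplication by $(xy)^ru$ keeps a polynomial tilted. So we may take $f=x^s-y^s$. For $k\geq l\geq 0$ with $k+l<M$,
\[
\frac{w_k}{w_{k+1}}-\frac{w_l}{w_{l+1}}=(k-l)(M-1-k-l)\geq 0,
\]
that is, $w_{k+1}w_l\leq w_kw_{l+1}$. Thus, among pairs of indices with a fixed sum of at most $M$, the product $w_kw_l$ is non-increasing in $|k-l|$.

Now let $x^ay^bu$ have degree $M+s$, with $a\geq b$. If $b<s$, this monomial does not occur in $y^sg$, so its coefficient in $fg$ is non-negative. If $b\geq s$, its coefficient is
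\[
\lambda_u\,(w_{a-s}w_b-w_aw_{b-s})\geq 0,
\]
because both pairs of indices have sum $a+b-s\leq M$ and $|a-b-s|\leq a-b+s$.
\end{IEEEproof}

\begin{corollary}\label{cor:row}
Let $\matr{T}$ be a binary $m\times m$ matrix with $d$ ones in its first row and no zeros in its other rows. Then
\[
\pBM(\matr{T})^M\leq d^Mq_{m-1,M}.
\]
In particular, $d=m$ gives~\eqref{eq:core}.
\end{corollary}

\begin{IEEEproof}
In a lifting of $\matr{T}$, each of the first $M$ rows has $d$ ones, and no two of these ones share a column. Fix these rows, expand along them, and average over the other rows. This gives $d^M$ terms of the form $F(c)$.

As long as two entries of $c$ lie strictly between $0$ and $M$, move a unit from the smaller to the larger (either way if they are equal). By Lemma~\ref{lem:shift} and symmetry, $F$ does not decrease. The process stops, because $\sum_jc_j^2$ increases. At that point at most one entry lies outside $\{0,M\}$. Since the entries sum to $(m-1)M$, the final profile is a permutation of $(M,\ldots,M,0)$. Hence each term is at most $q_{m-1,M}$.
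\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Write $\vomega=\vomega_{\mathrm{B},M}$ and $\rho=q_{m-1,M}^{1/M}$, and let the first row of $\matr{H}$ have weight $d+1$. Then
\[
\omega_1\leq d\rho,\qquad \omega_2=\cdots=\omega_{m+1}\geq\rho .
\]
The first relation is Corollary~\ref{cor:row}. For the form~\eqref{eq:formB}, the second holds with equality by Remark~\ref{rem:delete}. For the form~\eqref{eq:formA}, the matrices $\matr{H}_{\beta\setminus j}$ with $j\geq 2$ coincide, and setting every $*$ to $0$, which cannot increase a permanent, gives the value $\rho$.

A row with a $1$ in the first column has at least $d$ further ones, so~\eqref{eq:cone} holds for $j=1$. For $j\geq 2$, it holds whenever the row has a second $1$ among the columns $2,\ldots,m+1$. The only case left is the first row of~\eqref{eq:formB} with $d=1$, where $\omega_1=\rho=\omega_j$ by Remark~\ref{rem:delete}. Thus $\vomega_{\mathrm{B},M}\in\mathcal{K}(\matr{H})$.

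Finally, the upper limit of a sum is at most the sum of the upper limits, so $\vomega_{\mathrm{B}}$ also satisfies~\eqref{eq:cone}.
\end{IEEEproof}

\begin{example}\label{ex:values}
For $m=2$, Lemma~\ref{lem:count} gives $F(k,M-k)=1/\binom{M}{k}$. This profile occurs $\binom{M}{k}$ times in the expansion of $q_{2,M}$, so $q_{2,M}=M+1$, as found in~\cite[Appendix~B]{Sma}. For $m=3$ and $M=2$ we have $g=\frac12\sum_{i\leq j}z_iz_j$. The coefficients of $z_1^2z_2^2$ and $z_1^2z_2z_3$ in $g^2$ are $3/4$ and $1$. Hence $F(2,2,0)=3$ and $F(2,1,1)=2$, the values used in Example~\ref{ex:motivation}.
\end{example}

\subsection{A Counterexample of Size $8\times 9$}\label{sec:counter}

In this subsection only, we use Vontobel's variational formula~\cite[Corollary~15 and Theorem~39]{Von}. For a binary square matrix $\matr{T}$ with positive permanent, it states that the Bethe permanent of Definition~\ref{def:bethe} equals
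\begin{equation}\label{eq:variational}
\pB(\matr{T})=\max_{\gamma}\ \prod_{i,j}\gamma_{ij}^{-\gamma_{ij}}(1-\gamma_{ij})^{1-\gamma_{ij}},
\end{equation}
where $0^0=1$ and $\gamma$ runs over the doubly stochastic matrices that vanish wherever $\matr{T}$ does.

Let $\matr{T}$ consist of four all-one $2\times 2$ blocks joined in a ring:
\begin{equation}\label{eq:ring}
\matr{T}\defeq\begin{pmatrix}
1&1&1&0&0&0&0&0\\
1&1&0&0&0&0&0&0\\
0&0&1&1&1&0&0&0\\
0&0&1&1&0&0&0&0\\
0&0&0&0&1&1&1&0\\
0&0&0&0&1&1&0&0\\
1&0&0&0&0&0&1&1\\
0&0&0&0&0&0&1&1
\end{pmatrix}.
\end{equation}

\begin{theorem}\label{thm:counter}
Let $\matr{H}$ be the $8\times 9$ matrix formed by the column $[1~0~\cdots~0]^{\mathsf T}$ followed by the matrix $\matr{T}$ of~\eqref{eq:ring}. Then $\vomega_{\mathrm{B}}\notin\mathcal{K}(\matr{H})$. Hence Conjecture~\ref{conj} is false.
\end{theorem}

\begin{IEEEproof}
Let $\matr{T}_l$ be $\matr{T}$ without its first row and $l$th column, with the remaining rows and columns keeping their labels. By Remark~\ref{rem:delete}, inequality~\eqref{eq:cone} for $\vomega_{\mathrm{B}}$ with $i=j=1$ reads
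\begin{equation}\label{eq:false}
\pB(\matr{T})\leq\sum_{l=1}^3\pB(\matr{T}_l).
\end{equation}

In $\matr{T}_1$ and in $\matr{T}_2$, row $2$ has a single $1$. Deleting its row and column leaves the submatrix of $\matr{T}$ on rows and columns $3,\ldots,8$. This submatrix is block triangular with three all-one $2\times 2$ diagonal blocks. Its liftings are block triangular with independent diagonal blocks, so their average permanent is $q_{2,M}^3=(M+1)^3$. Hence $\pB(\matr{T}_1)=\pB(\matr{T}_2)=1$.

In $\matr{T}_3$, Remark~\ref{rem:delete} applies successively to the entries $(4,4)$, $(3,5)$, $(6,6)$, $(5,7)$, $(8,8)$ and $(7,1)$, leaving only the entry $(2,2)$. So $\pB(\matr{T}_3)=1$, and the right side of~\eqref{eq:false} equals $3$.

Now let $\gamma$ equal $2/3$ at $(2,2)$, $(4,4)$, $(6,6)$ and $(8,8)$, equal $1/3$ at the other sixteen ones of $\matr{T}$, and vanish elsewhere. This matrix is doubly stochastic. In~\eqref{eq:variational}, an entry $1/3$ contributes the factor $(4/3)^{1/3}$, and an entry $2/3$ contributes its reciprocal. Therefore
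\[
\pB(\matr{T})\geq(4/3)^{(16-4)/3}=\frac{256}{81}>3,
\]
and~\eqref{eq:false} fails.
\end{IEEEproof}

\section{Concluding Remarks}\label{sec:conclusion}

We derived Smarandache's theorem, for both forms~\eqref{eq:formA} and~\eqref{eq:formB} and for every degree $M$, from one monotonicity property. In a random lifting of an all-one matrix with some columns deleted, moving a kept column from a smaller block to a larger one cannot lower the average permanent.

The proof uses that the columns being compared are interchangeable below the first row. Theorem~\ref{thm:counter} shows that the conclusion can fail for a matrix without this symmetry. For that matrix the degree-$M$ vector must also leave the fundamental cone for infinitely many $M$, since otherwise~\eqref{eq:cone} would pass to the upper limit. We leave open the question of exactly which parity-check matrices have a Bethe permanent vector that is a pseudocodeword.

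\begin{thebibliography}{99}

\bibitem{SV}
R.~Smarandache and P.~O. Vontobel, ``Absdet-pseudo-codewords and perm-pseudo-codewords: Definitions and properties,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2009, arXiv:0904.2022.

\bibitem{Von}
P.~O. Vontobel, ``The Bethe permanent of a non-negative matrix,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~3, 2013, arXiv:1107.4196.

\bibitem{Sma}
R.~Smarandache, ``Pseudocodewords from Bethe permanents,'' arXiv:1112.4625.

\bibitem{CFKK}
C.~L. Chan, W.~Fernandes, N.~Kashyap, and M.~Krishnapur, ``Phase transitions for the uniform distribution in the PML problem and its Bethe approximation,'' arXiv:1506.00753.

\bibitem{VonCovers}
P.~O. Vontobel, ``Counting in graph covers: A combinatorial characterization of the Bethe entropy function,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~9, 2013.

\bibitem{And}
G.~E. Andrews, ``A theorem on reciprocal polynomials with applications to permutations and compositions,'' \emph{Amer. Math. Monthly}, vol.~82, pp.~830--833, 1975.

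\bibitem{Sta}
R.~P. Stanley, ``Log-concave and unimodal sequences in algebra, combinatorics, and geometry,'' \emph{Ann. New York Acad. Sci.}, vol.~576, pp.~500--535, 1989.

\bibitem{MO}
A.~W. Marshall and I.~Olkin, \emph{Inequalities: Theory of Majorization and Its Applications}. New York: Academic Press, 1979.

\bibitem{Gur}
L.~Gurvits, ``Unleashing the power of Schrijver's permanental inequality with the help of the Bethe approximation,'' arXiv:1106.2844.

\bibitem{AR}
N.~Anari and A.~Rezaei, ``A tight analysis of Bethe approximation for permanent,'' arXiv:1811.02933.

\bibitem{DJ}
D.~Dong and V.~Jain, ``Optimal girth-dependent bounds for the Bethe approximation of the permanent,'' arXiv:2609.02017.

\bibitem{HKV}
Y.~Huang, N.~Kashyap, and P.~O. Vontobel, ``Degree-$M$ Bethe and Sinkhorn permanent based bounds on the permanent of a non-negative matrix,'' \emph{IEEE Trans. Inf. Theory}, 2024, arXiv:2306.02280.

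\end{thebibliography}

\end{document}
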